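\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pt}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Universalized Strategies and the Limits of Fiscal Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper characterizes long-run fiscal capacity when Homo Moralis citizens universalize entire strategies. A selfish elite with weak enforcement taxes a population whose aggregate compliance is observed with Gaussian noise. Each citizen evaluates a strategy by imagining that a possibly random share of the population adopts it. In symmetric approximate equilibrium, as discounting and the approximation error vanish, capacity takes one of two values. If the imagined share is zero with positive probability, capacity equals that of a selfish society, however high average morality may be. Otherwise it equals the largest revenue compatible with individual rationality, however low average morality may be. The first value is also the limit for exact equilibria, and so is the second under a tail condition on small shares. Two specifications of morality that coincide in the static model thus have opposite long-run implications. The collapse follows from an anti-folk theorem for anonymous games with noisy but informative monitoring. For the standard mixture of selfish and Kantian payoffs, the revenue due to morality in exact equilibrium vanishes like the fourth root of the discount rate, up to logarithmic factors.
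\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Can a moral motive finance a state that is meant to last? One account of fiscal capacity rests on investment in coercion \citep{besley2009}. Another rests on a continuing exchange of taxes for public goods \citep{acemoglu2005,besley2020}. The second account must explain why an anonymous taxpayer keeps her side of the bargain, since the state's conduct does not depend on her payment.

\citet{munoz2025} proposes universalization as the explanation. His citizens have Homo Moralis preferences \citep{alger2013,alger2016} and consider what would happen if others reported as they do. He shows that capacity rises with the degree of morality $\kappa$. In his dynamic model citizens universalize only their current report, and he notes that universalizing strategies would open the door to history-contingent plans. That case matters for two reasons. Homo Moralis preferences are defined over strategies, and a fiscal contract is itself a history-contingent plan.

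We study that case in a repeated version of his economy, with a known value of public spending, weak enforcement, and a Gaussian public signal of aggregate compliance. A citizen's morality is described by a probability distribution over the share of the population that she imagines adopting her strategy. Two examples have the same mean $\kappa$. Under \emph{all-or-none} universalization, everyone follows her with probability $\kappa$ and nobody does otherwise. Under \emph{fixed-share} universalization, a share $\kappa$ follows her for certain. The utility function in \citet{munoz2025} is the first, and his verbal account is the second. In his model they are equivalent.

In the repeated game they lie at opposite extremes. Theorem~\ref{thm:main} shows that the capacity of a patient society, in symmetric approximate equilibrium, depends only on whether citizens give positive weight to acting alone. If they do, capacity converges to the selfish Laffer peak. If they do not, it converges to the most that citizens can be made to pay given their option to conceal everything. The first limit also holds for exact equilibria, and so does the second when the weight on shares below $x$ is $O(x)$. These exact equilibria need no commitment by the elite. All-or-none morality with $\kappa=0.99$ therefore adds nothing to long-run capacity, while fixed-share morality with $\kappa=0.01$ adds as much as pure Kantian morality.

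The collapse occurs because a strategy can find out how widely it has been adopted. It changes the report on a few selected dates and checks whether the public signal responds. If there is no response, it behaves selfishly from then on. Otherwise it conforms. The elite would like to punish the test itself, but the dates can be so sparse that no fiscal rule distinguishes it from noise. Theorem~\ref{thm:anti} turns this argument into an anti-folk theorem for anonymous games with bounded payoffs and noisy but informative monitoring. Theorem~\ref{thm:rate} gives the speed of the collapse: under all-or-none morality, exact equilibrium capacity exceeds the selfish peak by $(1-\delta)^{1/4}$ up to logarithmic factors, where $\delta$ is the discount factor.

The same deviation shows that the one-shot deviation principle fails. To construct exact equilibria we must therefore deter every adaptive experiment. We do so by bounding what a citizen can learn in terms of the penalties she incurs while learning it.

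\paragraph*{Related literature}
Apart from \citet{munoz2025}, the closest study is \citet{alger2017}, who find that morality can make cooperation harder to sustain in a repeated two-player prisoners' dilemma. Distributions over the number of imagined imitators are the morality profiles of \citet{alger2016}. \citet{fosgerau2026} use the profile with independent imitation to study environmental taxes in a static economy. We are not aware of an earlier folk or anti-folk theorem for these preferences in an anonymous population.

For selfish players, noisy aggregate monitoring destroys intertemporal incentives in large populations \citep{green1980,sabourian1990,fudenberg1998}. \citet{sugaya2023,sugaya2026} quantify the trade-offs among noise, patience and group size. Those arguments use the small influence of an individual on the signal. They do not apply here, because a citizen may attach almost all her weight to a scenario in which she controls the aggregate. On the positive side, \citet{shaki2026} prove an approximate folk theorem for advisers who direct known shares of a population. Our difficulties arise when the share is random.

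Several ideas in the proofs come from elsewhere. A strategy that recognizes its own copies is the secret handshake of \citet{robson1990}. The concern that sufficiently detailed rules empty a generalization test of content goes back to \citet{lyons1965}. Hiding a few pulses in noise is the square-root law of covert communication \citep{bash2013}, and placing one pulse in each block follows \citet{bloch2017}. Our equilibria use promised utilities as in \citet{abreu1990}, and we control learning through relative entropy, as \citet{gossner2011} does in reputation games.

Section~\ref{sec:model} presents the economy and Section~\ref{sec:static} its static benchmark. Section~\ref{sec:dynamic} states the results, Section~\ref{sec:discussion} interprets them, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Baseline Model}\label{sec:model}

\subsection{Policy and payoffs}

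The stage game is that of \citet{munoz2025}, with reports confined between zero and true income. There is an elite and a unit mass of citizens, each with income one. The elite sets a tax rate $t\in[0,1]$ and spends a share $g\in[0,1]$ of revenue on a public good with marginal value $\alpha$. Of the remainder it keeps the fraction $\theta=1/(1+\sigma)$ and returns $s=1-\theta$, where $\sigma\in(0,1)$ measures institutional strength. A unit of revenue is thus worth $\varphi(g)=g\alpha+(1-g)s$ to a citizen.

A citizen conceals $d\in[0,1]$ at cost $cd^2/2$, where $c$ measures enforcement. When average concealment is $D$, revenue is $t(1-D)$ and her material payoff is
\begin{equation}\label{eq:u}
u(t,g,d,D)=1-t(1-d)-\tfrac c2d^2+\varphi(g)\,t(1-D).
\end{equation}
The elite receives $[\alpha g+\theta(1-g)]\,t(1-D)$.

\begin{assumption}\label{ass:main}
$\alpha>s$ and $0<c\le\theta$.
\end{assumption}

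The first inequality says that citizens prefer provision to rents. The second says that enforcement is weak: even a fully Kantian population conceals everything from an elite that sets $t=1$ and $g=0$. The bound $c\le\theta$ holds for every $\sigma$ when $c\le1/2$. We maintain Assumption~\ref{ass:main} in the fiscal model, except in Proposition~\ref{prop:zero}.

\subsection{Morality profiles}

\begin{definition}[Morality profile]
A \emph{morality profile} is a probability measure $\mu$ on $[0,1]$. Its mean $\kappa$ is the degree of morality. In \emph{world} $m$, a share $m$ of the population adopts the citizen's strategy, while the other citizens and the elite keep their own. Her utility is the $\mu$-average of her material payoffs in these worlds.
\end{definition}

Write $\pt{x}$ for the point mass at $x$. The all-or-none profile is $(1-\kappa)\pt0+\kappa\pt1$ and the fixed-share profile is $\pt\kappa$. We call $\mu(\{0\})$ the \emph{weight on acting alone}.

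\section{The static benchmark}\label{sec:static}

If the others conceal $d$ and a citizen considers $d'$, average concealment in world $m$ is $(1-m)d+md'$. Since \eqref{eq:u} is affine in $D$, only the mean of $\mu$ matters. At an interior optimum she conceals $t(1-\kappa\varphi(g))/c$. When $\kappa\alpha<1-c/2$, maximal revenue is
\begin{equation}\label{eq:static}
\frac{c}{4(1-\kappa\alpha)},
\end{equation}
as in \citet{munoz2025}. A selfish citizen conceals $d^0(t)=\min\{t/c,1\}$, and the selfish Laffer peak is $\max_t t(1-d^0(t))=c/4$.

A second benchmark comes from individual rationality. By concealing everything, a citizen obtains at least $1-c/2$ in every world. If all citizens behave alike and pay $R$, each obtains at most $1-(1-\alpha)R$. Individually rational revenue is therefore at most
\begin{equation}\label{eq:Tbar}
\overline T=\frac{c}{\max\{c,\,2(1-\alpha)\}}.
\end{equation}
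For $\alpha<1-c/2$, this is twice the static capacity of a fully Kantian society. For larger $\alpha$, it is all of national income.

\section{Dynamics and aggregate monitoring}\label{sec:dynamic}

\subsection{Environment and timing}

\begin{definition}[Repeated fiscal game]
Each period $n=0,1,\dots$ has four stages.
\begin{enumerate}
\item A public randomization device is drawn.
\item The elite publicly chooses $(t_n,g_n)$.
\item Citizens privately choose how much to conceal, with average $D_n$.
\item Everyone observes $y_n=D_n+\xi_n$. The shocks $\xi_n$ are independent and normal, with mean zero and variance $\nu^2>0$.
\end{enumerate}
Nothing else is observed. Strategies are measurable functions of the public history. All players discount by $\delta\in(0,1)$, and $N=1/(1-\delta)$.
\end{definition}

The signal is the measured gap in the tax base. Since payoffs are linear in revenue, one may regard $t_n(1-y_n)$ as realized revenue and \eqref{eq:u} as an expected payoff.

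Fix a strategy for the elite, which we call a \emph{fiscal rule}, and a strategy $d$ for the population. When a citizen considers $d'$, average concealment in world $m$ is $(1-m)d_n+md'_n$ at every history. Let $\PP_m$ be the resulting law of play and $\E_m$ its expectation. Her payoff in that world and her utility are
\begin{align*}
\Pi_m(d')&=(1-\delta)\,\E_m\sum_{n\ge0}\delta^n\,u\bigl(t_n,g_n,d'_n,(1-m)d_n+md'_n\bigr),\\
U(d')&=\int\Pi_m(d')\,d\mu(m).
\end{align*}
If $d'=d$, all worlds coincide with actual play.

\paragraph*{Solution concept}
A fiscal rule and a common strategy $d$ form an \emph{$\eta$-equilibrium} if $U(d')\le U(d)+\eta$ for all $d'$. The equilibrium is \emph{exact} if $\eta=0$. This notion lets the elite commit. An exact equilibrium is \emph{perfect} if two conditions hold after every public history, including those that end with an unexpected policy. The elite's continuation strategy must be a best reply, and the citizens' continuation strategy must maximize their continuation utility, computed with the same weights $\mu$.

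Revenue is $R=(1-\delta)\E\sum_n\delta^nt_n(1-d_n)$. \emph{Fiscal capacity} $T(\delta,\eta)$ is the supremum of $R$ over $\eta$-equilibria, and $T^*(\delta)$ is its supremum over perfect equilibria. Thus $T^*(\delta)\le T(\delta,0)\le T(\delta,\eta)$.

\subsection{Long-run fiscal capacity}

\begin{theorem}[The two limits of fiscal capacity]\label{thm:main}
Let Assumption~\ref{ass:main} hold, fix a profile $\mu$ with $\kappa>0$, and let $\delta\to1$.
\begin{enumerate}
\item \textbf{Collapse.} If $\mu(\{0\})>0$, then $T^*(\delta)\to c/4$. Moreover, $T(\delta,\eta_\delta)\to c/4$ whenever $0\le\eta_\delta\to0$.
\item \textbf{Full capacity.} If $\mu(\{0\})=0$, then $T(\delta,\eta_\delta)\to\overline T$ whenever $\eta_\delta\to0$ and $\eta_\delta\ge\mu([0,N^{-1/4}])$. The last quantity tends to zero.
\item \textbf{Full capacity in exact equilibrium.} If $\mu([0,x])=O(x)$ as $x\to0$, then $T^*(\delta)\to\overline T$ and $T(\delta,0)\to\overline T$.
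\end{enumerate}
\end{theorem}

Part~1 covers every all-or-none profile with $0<\kappa<1$. Part~3 covers every fixed share $\kappa>0$ and every profile with a bounded density. Neither limit depends on $\kappa$ or on the level of noise.

\subsection{Positive weight on acting alone: an anti-folk theorem}

The collapse holds well beyond the fiscal model. Consider the following class of environments, with standard Borel spaces and measurable maps throughout.

\begin{definition}[Anonymous environment]\label{def:anon}
In each period a state $\omega_n$ is drawn, with an arbitrary given dependence on past states and signals. Citizens observe a function $z_n$ of $\omega_n$ and choose actions in a set $A$. The population's action distribution $\lambda_n$ is a given function of the public history. If a citizen takes action $a$ and the distribution is $\lambda$, she earns $u(\omega_n,a,\lambda)\in[0,\bar u]$ and the public signal is drawn from $Q(z_n,\lambda)$. In world $m$, the distribution $(1-m)\lambda_n+m\pt{a_n}$ replaces $\lambda_n$. Monitoring satisfies two conditions.
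\begin{enumerate}
\item[(M1)] \emph{Noise.} There is $\chi<\infty$ such that, for all $z,\lambda,\lambda'$, the density $dQ(z,\lambda')/dQ(z,\lambda)$ exists and has variance at most $\chi$ under $Q(z,\lambda)$.
\item[(M2)] \emph{Informativeness.} There are $\psi>0$, actions $p(z,\lambda)$ and statistics $f(z,\lambda,y)\in[-1,1]$ with the following property. Under $Q\bigl(z,(1-m)\lambda+m\pt{p(z,\lambda)}\bigr)$, the mean of $f(z,\lambda,\cdot)$ is zero for $m=0$ and at least $\psi m$ for every $m$.
\end{enumerate}
\end{definition}

The state may include the choices and private information of any number of large players. The payoffs $\Pi_m$ and $U$ are defined as before.

\begin{theorem}[Anti-folk theorem]\label{thm:anti}
There is a constant $C$, depending only on $(\bar u,\chi,\psi)$, with the following property. In every anonymous environment and for every profile $\mu$, a strategy $a$ that maximizes $U$ to within $\eta$ satisfies
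\[
\mu(\{0\})\Bigl[\sup_b\Pi_0(b)-\Pi_0(a)\Bigr]\le\eta+CN^{-1/8}+\bar u\,\mu\bigl((0,N^{-1/10})\bigr).
\]
\end{theorem}

The last two terms vanish as $\delta\to1$. World~$0$ is the actual world, in which the citizen has no effect on the history. A patient citizen who gives any weight to acting alone therefore earns almost as much as a myopic egoist would in her place. This is a statement about best replies, so it requires neither symmetry nor optimality of anyone else's behavior.

The fiscal game satisfies (M1) and (M2), and it continues to do so if $\alpha$ follows a finite Markov chain observed only by the elite. In both cases concealment converges to $d^0(t_n)$ in discounted mean square as $\delta\to1$ and $\eta\to0$. Since $d^0$ does not depend on beliefs about $\alpha$, the compliance response to credible reform disappears in this limit.

When zero is isolated in the support of $\mu$, the speed of the collapse can be determined.

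\begin{theorem}[Speed of the collapse]\label{thm:rate}
Let Assumption~\ref{ass:main} hold. Suppose that $0<\mu(\{0\})<1$ and $\mu((0,x))=0$ for some $x>0$, as under all-or-none morality with $0<\kappa<1$. There is $C>0$ such that, for all $\delta$ close to one,
\[
\frac{N^{-1/4}}{C\sqrt{\log N}}\;\le\;T^*(\delta)-\frac c4\;\le\;T(\delta,0)-\frac c4\;\le\;C\,N^{-1/4}\sqrt{\log N}.
\]
\end{theorem}

The exponent balances two magnitudes. Reporting $\varepsilon$ more than a selfish citizen costs of order $\varepsilon^2$. A covert test spread over $N$ periods changes the probability of punishment by about $N^{-1/2}$. The test can be deterred only while $\varepsilon^2$ is at most of that order.

\subsection{No weight on acting alone: self-enforcing taxation}

The high-capacity equilibria keep a public account of what the state owes its citizens. Citizens report truthfully. Good revenue signals raise the account and bad ones lower it, and the elite adjusts public spending accordingly. If the account leaves a fixed interval, the arrangement ends in a lottery between a permanent tax holiday and a permanent standoff. If the elite departs from the rule, citizens go on a tax strike. When $\alpha<1$, the spending share can be kept arbitrarily close to one while the arrangement lasts, even if $\alpha<\theta$ and the elite prefers rents.

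The account can charge a penalty $K$ per unit of aggregate concealment and still last, provided that $K$ is small relative to $\sqrt N$. Concealment then pays only in worlds with $m<1/K$, whose weight vanishes as $K$ grows. This gives part~2 of Theorem~\ref{thm:main}. For part~3 we show that a strategy cannot conceal in those worlds without also concealing in nearby ones (Lemma~\ref{lem:compare}). The tail condition ensures that the resulting losses outweigh the gains.

\begin{remark}\label{rmk:tail}
Part~3 needs some condition beyond $\mu(\{0\})=0$. For the atomless profile with $\mu([0,x])=1/\log\log(1/x)$ on $(0,e^{-e}]$, we have $T(\delta,0)\to c/4$. See \ref{app:finite}.
\end{remark}

\subsection{Robustness and extensions}

\paragraph*{Finite populations}
Suppose that there are $I\ge2$ citizens and that the aggregate noise is unchanged. A citizen with $j$ imitators controls the share $(1+j)/I$. Symmetric equilibria are then those of our model for a profile supported on $\{1/I,\dots,1\}$.

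\begin{proposition}[Finite populations]\label{prop:finite}
Let Assumption~\ref{ass:main} hold, fix $\kappa\in(0,1)$, and let $\delta\to1$.
\begin{enumerate}
\item If the other citizens imitate independently, each with probability $\kappa$, then $T^*(\delta)$ and $T(\delta,0)$ converge to $\overline T$ uniformly in $I$.
\item If all of them imitate with probability $\kappa$ and none does otherwise, both converge to $c/4$ when $I\sqrt{1-\delta}\to\infty$, and to $\overline T$ when $I\sqrt{1-\delta}\to0$.
\end{enumerate}
\end{proposition}

With independent imitation, the patience needed for a fiscal contract does not grow with the size of the country.

\paragraph*{Taxation without enforcement}
The contrast is largest when the state has no coercive power and the public good is worth its cost.

\begin{proposition}[No enforcement]\label{prop:zero}
Let $c=0$ and $\alpha>1$, and let $\delta\to1$.
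\begin{enumerate}
\item If $\mu(\{0\})>0$, then $T(\delta,\eta_\delta)\to0$ whenever $\eta_\delta\to0$.
\item If $\mu$ is supported on $[m_0,1]$ for some $m_0>0$, there are exact equilibria in which revenue tends to one and is spent entirely on the public good. They can be made perfect if $\kappa\alpha\le1$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

\paragraph*{What the degree of morality measures}
Table~\ref{tab:summary} compares the specifications. Take $c=0.5$, $\alpha=0.7$ and $\kappa=0.1$. Static capacity is about $0.134$ under either moral profile, whereas long-run capacity is $0.125$ under one and about $0.833$ under the other. Choices in the static model reveal only $\kappa$, so they cannot tell which limit applies.

\begin{table}[htb]\centering
\caption{Fiscal capacity in exact equilibrium under Assumption~\ref{ass:main}, with $\alpha<1-c/2$ and $0<\kappa<1$.}\label{tab:summary}
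\begin{tabular}{@{}lcc@{}}
\toprule
 & Static game & Repeated game, $\delta\to1$\\
\midrule
Selfish citizens & $c/4$ & $c/4$\\
All-or-none & $c/[4(1-\kappa\alpha)]$ & $c/4$\\
Fixed share & $c/[4(1-\kappa\alpha)]$ & $c/[2(1-\alpha)]$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Acts and strategies}
The collapse requires that citizens universalize complete plans, including plans designed to exploit the moral test. Suppose instead that they universalize only the current act, while counting its future consequences. Our truthful contracts with $K=1/\kappa$ deter all such one-shot deviations when $\delta$ is close to one, for every profile with $\kappa>0$, and their revenue can approach $\overline T$ (\ref{app:main}). The restriction to current reports in \citet{munoz2025} is thus consequential. Our results do not contradict his, but they show that all-or-none morality supports lasting voluntary compliance in this environment only if the plans that citizens consider are restricted. Fixed-share morality needs no such restriction.

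\section{Conclusion}\label{sec:conclusion}

With weak enforcement and noisy monitoring, the long-run fiscal value of universalizing strategies depends on whether citizens entertain the possibility of acting alone. Any weight on that possibility returns a patient society to the selfish Laffer peak. The certainty that even a small share would follow lets it approach the largest individually rational revenue.

\paragraph*{Directions for future research}
We have not determined the limit of exact equilibrium capacity for every profile without an atom at zero. Remark~\ref{rmk:tail} shows that it depends on the lower tail. We have also taken the public signal as given. Since that signal makes both collective punishment and the covert test possible, how much a government should disclose about compliance is a natural next question.

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
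\section{Proofs}

Put $\beta=e^{-\nu^2/2}$. For every real $v$,
\begin{equation}\label{eq:trig}
\E\sin(v+\xi_n)=\beta\sin v,\qquad \E\cos(v+\xi_n)=\beta\cos v.
\end{equation}
We use the chain rule for relative entropy $\KL$, Pinsker's inequality $\mathrm{TV}^2\le\KL/2$, and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P')$. We also use the Azuma--Hoeffding inequality: a sum of $L$ martingale differences, each with conditional range of length at most $2$, is at least $v>0$ with probability at most $e^{-v^2/(2L)}$.

\subsection{Proof of Theorem~\ref{thm:anti}}

For strategies $a,b$ and a date $H$, define
\[
\Gamma_H=(1-\delta)\,\E_0\sum_{n\ge H}\delta^n\bigl[u(\omega_n,b_n,\lambda_n)-u(\omega_n,a_n,\lambda_n)\bigr].
\]
The law $\PP_0$ does not depend on the citizen's strategy, so $\Gamma_0=\Pi_0(b)-\Pi_0(a)$.

\begin{lemma}[Covert test]\label{lem:test}
Let $a$ maximize $U$ to within $\eta$. For every $b$, all integers $B,L\ge1$ and every $x\in(0,1]$,
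\[
\mu(\{0\})\,\Gamma_{BL}\le\eta+\bar u\Bigl[\frac LN+e^{-L\psi^2x^2/8}+\sqrt{\frac{\chi L}{B}}+\mu\bigl((0,x)\bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Split the first $H=BL$ dates into $L$ consecutive blocks of length $B$. A \emph{key} $k=(k_1,\dots,k_L)$ selects one date from each block. Let $\hat a^k$ play $p_n=p(z_n,\lambda_n)$ on these dates and follow $a$ on all others. Define the event
\[
\mathcal A_k=\Bigl\{\sum_{j=1}^Lf(z_{k_j},\lambda_{k_j},y_{k_j})\le L\psi x/2\Bigr\}.
\]
Let $a^k$ agree with $\hat a^k$, except that on $\mathcal A_k$ it follows $b$ from date $H$ onward. Each $a^k$ is a pure strategy, so all its imitators use the same key. We bound the average of $U(a^k)-U(a)$ over the $B^L$ keys. Write $\epsilon=e^{-L\psi^2x^2/8}$.

\emph{Step 1: World $0$.} The summands defining $\mathcal A_k$ have conditional mean zero, so $\PP_0(\mathcal A_k)\ge1-\epsilon$. The $L$ test actions cost at most $\bar uL/N$. Switching to $b$ at date $H$ on every history would gain $\Gamma_H$, and failing to switch outside $\mathcal A_k$ forgoes at most $\bar u\epsilon$. Hence
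\begin{equation}\label{eq:w0}
\Pi_0(a^k)-\Pi_0(a)\ge\Gamma_H-\bar u(L/N+\epsilon).
\end{equation}

\emph{Step 2: Worlds $m\ge x$.} The summands now have conditional mean at least $\psi x$, so $\mathcal A_k$ has probability at most $\epsilon$ under $\hat a^k$. Thus $\Pi_m(a^k)\ge\Pi_m(\hat a^k)-\bar u\epsilon$.

Let $\E$ denote expectation in world $m$ under the original strategy $a$. Define the following functions of the history:
\begin{align*}
W&=(1-\delta)\sum_n\delta^nu\bigl(\omega_n,a_n,(1-m)\lambda_n+m\pt{a_n}\bigr),\\
Z_n&=\frac{dQ\bigl(z_n,(1-m)\lambda_n+m\pt{p_n}\bigr)}{dQ\bigl(z_n,(1-m)\lambda_n+m\pt{a_n}\bigr)}(y_n).
\end{align*}
Neither depends on $k$, and $\E W=\Pi_m(a)$. Along any history, the realized payoff of $\hat a^k$ is within $\bar uL/N$ of $W$. The transition kernels under $\hat a^k$ and $a$ differ only for the signals on the key dates. The law of the entire history under $\hat a^k$ therefore has density $\prod_jZ_{k_j}$ with respect to its law under $a$. The average of this density over keys is
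\[
\Lambda=\prod_{j=1}^L\Lambda_j,\qquad\Lambda_j=1+\frac1B\sum_{n\in\text{block }j}(Z_n-1).
\]
By (M1), the $Z_n-1$ are martingale differences with conditional variance at most $\chi$. Given the history before block $j$, the factor $\Lambda_j$ has mean one and second moment at most $1+\chi/B$. Hence $\E\Lambda=1$ and $\E(\Lambda-1)^2\le e^{\chi L/B}-1$. Since $W\in[0,\bar u]$,
\[
|\E[W\Lambda]-\E W|\le\bar u\min\Bigl\{1,\tfrac12\sqrt{e^{\chi L/B}-1}\Bigr\}\le\bar u\sqrt{\chi L/B},
\]
where we used $e^v-1\le2v$ on $[0,1]$. Consequently
\begin{equation}\label{eq:wm}
B^{-L}\sum_k\Pi_m(a^k)-\Pi_m(a)\ge-\bar u\bigl(L/N+\epsilon+\sqrt{\chi L/B}\bigr).
\end{equation}

\emph{Step 3: Averaging.} In worlds $0<m<x$ the loss is at most $\bar u$. Integrate this bound, \eqref{eq:w0} and \eqref{eq:wm} against $\mu$, and use $U(a^k)-U(a)\le\eta$ for every $k$.
\end{proof}

To prove the theorem, note that $\Gamma_0\le\Gamma_{BL}+\bar uBL/N$. Take $L=\lceil N^{1/4}\rceil$, $B=\lceil N^{1/2}\rceil$ and $x=N^{-1/10}$. Then $Lx^2\ge N^{1/20}$, and each of $BL/N$, $L/N$, $\epsilon$ and $\sqrt{\chi L/B}$ is $O(N^{-1/8})$. \qed

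\paragraph*{Application to the fiscal game}
Payoffs lie in $[0,1+\alpha]$, and (M1) holds with $\chi=e^{1/\nu^2}-1$. Let $D$ be the mean of $\lambda$. For (M2), take $p=1$ and $f=\sin(y-D)$ if $D\le1/2$, and $p=0$ and $f=-\sin(y-D)$ otherwise. By \eqref{eq:trig}, the mean of $f$ is $\beta\sin(m|p-D|)\ge\beta m/4$.

Take $b_n=d^0(t_n)$. By strong concavity, the period-$n$ gain from playing $b_n$ in place of $d_n$ is at least $\frac c2(d_n-d^0(t_n))^2$. Since $t(1-d^0(t))\le c/4$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rev}
R-\frac c4\le(1-\delta)\,\E_0\sum_n\delta^n|d_n-d^0(t_n)|\le\sqrt{2\Gamma_0/c}.
\end{equation}

\subsection{A family of fiscal contracts}\label{app:contract}

We use two terminal regimes. In the \emph{holiday}, $(t,g,d)=(0,0,0)$ and citizens earn $1$. In the \emph{standoff}, $(t,g,d)=(1,0,1)$ and they earn $1-c/2$. Neither regime raises revenue or responds to signals. In both, conforming is optimal in every world. This is immediate for the holiday. In the standoff, concealing $1-x$ changes the stage payoff by $(c-1+sm)x-cx^2/2\le0$, because $c\le1-s$.

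A \emph{contract} is specified by $t\in(0,1]$, $d^*\in[0,1)$, numbers $V_0$ and $r,M>0$, and a measurable penalty function $P$. We require $N\ge4$ and the following:
\begin{enumerate}
\item[(C1)] $[V_0-2r,V_0+2r]\subset[1-c/2,1]$;
\item[(C2)] every $V\in[V_0-r,V_0+r]$ equals $u(t,g(V),d^*,d^*)$ for some $g(V)\in[0,1]$;
\item[(C3)] $|P|\le M\le r\sqrt N$, and $\bar P(V,v):=\E P(V,v+\xi_n)$ vanishes at $v=0$.
\end{enumerate}
While $|V_n-V_0|\le r$, the elite plays $(t,g(V_n))$, citizens conceal $d^*$, and
\begin{equation}\label{eq:account}
V_{n+1}=V_n-\frac{1-\delta}{\delta}P(V_n,y_n-d^*).
\end{equation}
Let $\tau$ be the first date with $|V_\tau-V_0|>r$. Each step has size at most $M/(\delta N)\le r$, so $V_\tau\in[1-c/2,1]$. At the start of period $\tau$, a public lottery with expected payoff $V_\tau$ selects a terminal regime.

Whenever the elite departs from the prescribed policy, in any regime, citizens \emph{strike} by concealing everything in that period. Play then moves to the holiday if $y_n\ge1$ and to the standoff otherwise.

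For a citizen's deviation $d'$, put $x_n=d'_n-d^*$ for $n<\tau$ and $x_n=0$ afterwards. Write $\varphi_n=\varphi(g(V_n))$.

\begin{lemma}[Contracts]\label{lem:contract}
\leavevmode
\begin{enumerate}
\item Revenue is at least $t(1-d^*)\bigl(1-2e^{-r\sqrt N/M}\bigr)$.
\item Start from any history at which the account is running, and count time from there. The gain from a deviation in world $m$ is at most
\begin{equation}\label{eq:gain}
(1-\delta)\,\E_m\sum_{n<\tau}\delta^n\Bigl[(t-cd^*)x_n-\tfrac c2x_n^2-\varphi_ntmx_n-\bar P(V_n,mx_n)\Bigr].
\end{equation}
\item Suppose that $\kappa>0$ and that the $\mu$-integral of \eqref{eq:gain} is always nonpositive. Then the contract is a perfect equilibrium for $N\ge N_0$, where $N_0$ depends only on $(c,\alpha,\nu)$ and a positive lower bound on $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} On the path, $V_{n\wedge\tau}$ is a martingale. Let $\vartheta=\delta\sqrt{2N}/M$. By Hoeffding's lemma, the conditional mean of $e^{\pm\vartheta(V_{n+1}-V_n)}$ is at most $e^{1/N}\le1/\delta$. Hence $\delta^n\cosh(\vartheta(V_n-V_0))$, stopped at $\tau$, is a supermartingale. Since $\delta\sqrt2\ge1$, we get $\E\delta^\tau\le1/\cosh(\vartheta r)\le2e^{-r\sqrt N/M}$. Revenue equals $t(1-d^*)(1-\E\delta^\tau)$.

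\emph{Part 2.} Let $P_n$ be the realized penalty. By \eqref{eq:account}, $V_n=(1-\delta)(V_n+P_n)+\delta V_{n+1}$. Along every history, the starting value of the account therefore equals
\[
(1-\delta)\sum_{n<\tau}\delta^n(V_n+P_n)+\delta^\tau V_\tau,
\]
where the last term is zero if $\tau=\infty$. Taking expectations shows that this starting value is the payoff from conforming. A deviator's expected continuation payoff at $\tau$ is at most $V_\tau$. Before $\tau$, her stage payoff is $V_n+(t-cd^*)x_n-\frac c2x_n^2-\varphi_ntmx_n$, and $P_n$ has conditional mean $\bar P(V_n,mx_n)$. Subtraction gives \eqref{eq:gain}.

\emph{Part 3.} The elite's payoffs are nonnegative, and they are zero from its first departure onward. Conforming is therefore optimal for it after every history. For citizens, only strikes remain to be checked. Concealing $1-x$ raises the stage payoff by at most $(c+\alpha)x$. In world $m$ it lowers the probability of the holiday by at least $qmx$, where $q$ is the density of $\xi_n$ at $1$. Conforming afterwards is optimal in every world. The total gain is thus at most $x[(1-\delta)(c+\alpha)-\delta cq\kappa/2]$, which is nonpositive for large $N$.
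\end{proof}

We may restrict attention to deviations that conform from $\tau$ onward. Fix one, and let $\PP_m^n$ be the law in world $m$ of the history on which $x_n$ is based. The period-$k$ signal has conditional mean equal to prescribed concealment plus $mx_k$. The chain rule gives
\[
\KL(\PP_m^n\|\PP_{m'}^n)=\frac{(m-m')^2}{2\nu^2}\sum_{k<n}\E_mx_k^2.
\]
Since $\sum_{n>k}\delta^n\le N\delta^k$, it follows that
\begin{equation}\label{eq:KL}
\sum_n\delta^n\,\KL(\PP_m^n\|\PP_{m'}^n)\le\frac{N(m-m')^2}{2\nu^2}\,\E_m\sum_n\delta^nx_n^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\paragraph*{1. Upper bound}
Consider an exact equilibrium, and let $C$ denote constants independent of $\delta$. Take $x$ as in the theorem, $L=\lceil8\log N/(\psi x)^2\rceil$ and $H_j=2^jL$. Let $J$ be the first index with $H_J\ge N$. For large $N$ we have $H_J<2N$. Lemma~\ref{lem:test} with $B=2^j$ and $b_n=d^0(t_n)$ gives
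\[
\Gamma_{H_j}\le CL/\sqrt{H_j},\qquad0\le j\le J.
\]
Split the middle term of \eqref{eq:rev} into the windows $[0,L)$, $[H_j,H_{j+1})$ for $j<J$, and $[H_J,\infty)$. The first contributes at most $L/N$. The window that starts at $H_j$ has discounted weight at most $H_j/N$. All terms of $\Gamma_{H_j}$ are nonnegative, so by Cauchy--Schwarz this window contributes at most
\[
\sqrt{\frac{H_j}{N}\cdot\frac{2\Gamma_{H_j}}{c}}\le C\sqrt{L/N}\,H_j^{1/4}.
\]
The geometric sum over $j\le J$ is at most $C\sqrt L\,N^{-1/4}$.

\paragraph*{2. Lower bound: the contract}
This construction applies to every profile with $\kappa>0$. Fix $\varphi_0\in(s,\min\{\alpha,1\})$ and put
\begin{gather*}
r=\frac c4\min\Bigl\{\frac1{16},\ \varphi_0-s,\ \alpha-\varphi_0\Bigr\},\qquad M=\frac{r\sqrt N}{\log N},\\
K=\frac{\beta M}{3},\qquad\ell=\nu\sqrt{\frac{2cK}{N}},\qquad\varepsilon=\frac{\kappa\ell}{c}.
\end{gather*}
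For large $N$ we have $\varepsilon\le1/4$ and $\ell+\alpha\le K$. Let $t=c/2$, $d^*=1/2-\varepsilon$ and
\[
V_0=1-\tfrac c2\bigl[(1-\varphi_0)(\tfrac12+\varepsilon)+(\tfrac12-\varepsilon)^2\bigr],
\]
which is the stage payoff at $\varphi(g)=\varphi_0$. The bracket lies in $[1/16,13/16]$, so (C1) holds. The stage payoff has slope $t(1-d^*)\ge c/4$ in $\varphi$, so (C2) holds. Define
\[
P(V,\zeta)=\beta^{-1}\bigl[h(V)\sin\zeta+K(\beta-\cos\zeta)\bigr],\qquad h(V)=\ell-\varphi(g(V))\,t.
\]
Then $|h|\le K$ and $|P|\le M$. By \eqref{eq:trig}, $\bar P(V,v)=h\sin v+K(1-\cos v)$, so (C3) holds. For $|v|\le1$ we have $|\sin v-v|\le v^2/6$ and $1-\cos v\ge11v^2/24$. Hence $\bar P(V,v)\ge hv+Kv^2/4$.

\paragraph*{3. Lower bound: incentives}
Fix a deviation. Treat $m$ as a random variable with law $\mu$, and let $\E$ denote expectation over both $m$ and the history. Since $t-cd^*=\kappa\ell$, the $\mu$-integral of \eqref{eq:gain} is at most $1-\delta$ times
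\begin{equation}\label{eq:quad}
\E\sum_n\delta^n\bigl[\ell(\kappa-m)x_n-\tfrac c2x_n^2\bigr]-\frac K4S,\qquad S=\E\sum_n\delta^nm^2x_n^2.
\end{equation}
Let $\hat m_n$ be the conditional mean of $m$ given the period-$n$ history. As $x_n$ is a function of that history, we may replace $m$ by $\hat m_n$ in the bracket. The bracket is then at most $\ell^2(\kappa-\hat m_n)^2/(2c)$.

The difference $|\kappa-\hat m_n|$ is at most the total variation distance between $\mu$ and the conditional law of $m$. By Pinsker's inequality, $\E(\kappa-\hat m_n)^2$ is at most half the mutual information between $m$ and the history. That information equals $\min_{P'}\int\KL(\PP_m^n\|P')\,d\mu$, so it is at most $\int\KL(\PP_m^n\|\PP_0^n)\,d\mu$. By \eqref{eq:KL},
\[
\sum_n\delta^n\,\E(\kappa-\hat m_n)^2\le\frac{N}{4\nu^2}S.
\]
Thus \eqref{eq:quad} is at most $[\ell^2N/(8c\nu^2)-K/4]\,S=0$. By Lemma~\ref{lem:contract}, the contract is a perfect equilibrium for large $N$, and
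\begin{equation}\label{eq:lower}
T^*(\delta)\ge\frac c4+\frac{\kappa\ell}{2}-\frac2N.
\end{equation}
Here $\ell$ is a positive constant times $N^{-1/4}(\log N)^{-1/2}$. The required size of $N$ depends on $\mu$ only through a lower bound on $\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph*{1. Collapse}
Theorem~\ref{thm:anti} and \eqref{eq:rev} give $\limsup T(\delta,\eta_\delta)\le c/4$. Inequality \eqref{eq:lower} gives $\liminf T^*(\delta)\ge c/4$. This proves part~1.

\paragraph*{2. Individual rationality}
In an $\eta$-equilibrium, $U(d)$ is the material payoff on the path, so $U(d)\le1-(1-\alpha)R$. Always concealing everything yields at least $1-c/2$. Hence $(1-\alpha)R\le c/2+\eta$. Together with $R\le1$, this gives, for every profile,
\begin{equation}\label{eq:IR}
T(\delta,\eta)\le\overline T+2\eta/c.
\end{equation}

\paragraph*{3. Truthful contracts}
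Fix $t\in(0,\overline T)$ and let $d^*=0$. Choose $\varphi_0\in(s,\min\{\alpha,1\})$ so close to the upper endpoint that $(1-\varphi_0)t<c/2$. Put $V_0=1-(1-\varphi_0)t$. Then (C1) and (C2) hold for some $r>0$ independent of $\delta$ and $\mu$. For $K>0$, take $P(V,\zeta)=2K\beta^{-1}\sin\zeta$ and $M=2K/\beta$. We have $\bar P(V,v)=2K\sin v\ge Kv$ on $[0,1]$. Since now $x_n\in[0,1]$, the gain \eqref{eq:gain} is at most
\begin{equation}\label{eq:bandit}
(1-\delta)(1-Km)\,\Phi(m),\qquad\Phi(m)=\E_m\sum_n\delta^nx_n\in[0,N].
\end{equation}
For $K=N^{1/4}$, the $\mu$-integral of \eqref{eq:bandit} is at most $\mu([0,N^{-1/4}])$. Condition (C3) holds for large $N$, and revenue tends to $t$ by Lemma~\ref{lem:contract}. Letting $t\uparrow\overline T$ and using \eqref{eq:IR} proves part~2.

For a one-shot deviation, $\Phi(m)=x_0$ in every world, so $K=1/\kappa$ deters it. This is the claim made in Section~\ref{sec:discussion}.

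\paragraph*{4. Exact equilibria}
The next lemma limits how selectively a strategy can conceal.

\begin{lemma}[Comparison across worlds]\label{lem:compare}
For every deviation from a truthful contract and all $m,m'\in[0,1]$,
\[
\Phi(m')\le\bigl(1+|m-m'|\sqrt N/\nu\bigr)^2\,\Phi(m).
\]
\end{lemma}

\begin{proof}
Apply the reverse triangle inequality in $L^2$, with weight $\delta^nx_n$ on period-$n$ histories. Then use $0\le x_n\le1$ and \eqref{eq:KL}:
\begin{align*}
\bigl(\sqrt{\Phi(m')}-\sqrt{\Phi(m)}\bigr)^2
&\le\sum_n\delta^n\int x_n\Bigl(\sqrt{d\PP_{m'}^n}-\sqrt{d\PP_m^n}\Bigr)^2\\
&\le\sum_n\delta^n\,\KL(\PP_m^n\|\PP_{m'}^n)\le\frac{N(m-m')^2}{2\nu^2}\,\Phi(m).\qedhere
\end{align*}
\end{proof}

Let $F(v)=\mu([0,v])$ and $G(v)=\int_{(v,1]}m^{-1}d\mu$, which is positive for small $v$. The hypothesis $F(v)=O(v)$ implies
\begin{equation}\label{eq:tail}
\frac{F(v)}{vG(v)}\to0\qquad\text{as }v\to0.
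\end{equation}
This is immediate if $G$ is unbounded. Otherwise $F(v)/v\le\int_{(0,v]}m^{-1}d\mu\to0$.

Fix $Y\ge\max\{1,4/(\beta r)\}$. Put $v=Y/\sqrt N$ and $C_\nu=(1+1/\nu)^2$. If $m'\le v<m$, then $m\sqrt N\ge1$, and Lemma~\ref{lem:compare} gives $\Phi(m')\le C_\nu Nm^2\Phi(m)$. Divide by $m$ and integrate over $m>v$ to obtain
\[
\Phi(m')\,G(v)\le C_\nu N\int m\,\Phi(m)\,d\mu\qquad\text{for every }m'\le v.
\]
For $m>v$, use $\Phi(m)\le m\Phi(m)/v$. Adding the two ranges yields
\[
\int\Phi\,d\mu\le\sqrt N\Bigl[\frac1Y+C_\nu Y\frac{F(v)}{vG(v)}\Bigr]\int m\,\Phi\,d\mu.
\]
By \eqref{eq:tail}, the bracket is at most $2/Y$ for large $N$. With $K=2\sqrt N/Y$, the $\mu$-integral of \eqref{eq:bandit} is then nonpositive, for every deviation and every starting history. Also $M=4\sqrt N/(\beta Y)\le r\sqrt N$. Lemma~\ref{lem:contract} gives
\[
\liminf_{\delta\to1}T^*(\delta)\ge t\bigl(1-2e^{-r\beta Y/4}\bigr).
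\]
Let $Y\to\infty$ and then $t\uparrow\overline T$. With \eqref{eq:IR}, this proves part~3. \qed

\subsection{Proofs of Proposition~\ref{prop:finite} and Remark~\ref{rmk:tail}}\label{app:finite}

\paragraph*{1. Independent imitation}
Here $m=(1+X)/I$, with $X$ binomial with parameters $(I-1,\kappa)$. The mean of $m$ is at least $\kappa$, and
\[
\E\,m^{-2}\le2I^2\,\E\frac1{(X+1)(X+2)}\le\frac{2I^2}{I(I+1)\kappa^2}\le\frac2{\kappa^2}.
\]
Hence $F(v)\le2v^2/\kappa^2$, while $G(v)\ge1-F(v)$. The limit \eqref{eq:tail} is therefore uniform in $I$. The proof of Theorem~\ref{thm:main}(3) uses $\mu$ only through this limit and a lower bound on the mean, so its conclusion is uniform too.

\paragraph*{2. Small shares}
Fix a fiscal rule, a population strategy and a deviation. At any history, stage payoffs in worlds $m$ and $0$ differ by at most $\alpha m$. By the chain rule and Pinsker's inequality, the two laws of the period-$n$ history are within $m\sqrt n/(2\nu)$ in total variation. Since $(1-\delta)\sum_n\delta^n\sqrt n\le\sqrt N$, we obtain $|\Pi_m-\Pi_0|\le C_1m\sqrt N$, with $C_1=\alpha+(1+\alpha)/(2\nu)$.

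Let $\mu^v$ be obtained from $\mu$ by moving all mass in $[0,v]$ to zero. Every exact equilibrium under $\mu$ is then a $2C_1v\sqrt N$-equilibrium under $\mu^v$.

\paragraph*{3. All-or-none imitation}
Now $\mu=(1-\kappa)\pt{1/I}+\kappa\pt1$. If $I/\sqrt N\to\infty$, take $v=1/I$. Theorem~\ref{thm:anti} for $\mu^v$ and \eqref{eq:rev} give the upper limit $c/4$, and \eqref{eq:lower} gives the lower limit.

If $I/\sqrt N\to0$, use the truthful contract with $K=I$. Then \eqref{eq:bandit} is nonpositive on the support of $\mu$, and $M=o(\sqrt N)$. Lemma~\ref{lem:contract} and \eqref{eq:IR} give the limit $\overline T$.

\paragraph*{4. The atomless example}
Take $v=1/N$. Theorem~\ref{thm:anti} for $\mu^v$ shows that every exact equilibrium under $\mu$ satisfies
\[
F(1/N)\,\Gamma_0\le2C_1N^{-1/2}+CN^{-1/8}+\bar u\bigl[F(N^{-1/10})-F(1/N)\bigr].
\]
Here $F(1/N)=1/\log\log N$ and $F(N^{-1/10})/F(1/N)\to1$. So $\Gamma_0\to0$ uniformly over equilibria, and \eqref{eq:rev} and \eqref{eq:lower} give $T(\delta,0)\to c/4$. \qed

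\subsection{Proof of Proposition~\ref{prop:zero}}

Conditions (M1) and (M2) do not involve $c$. With $c=0$ and $b_n\equiv1$ we have $\Gamma_0=R$, so part~1 follows from Theorem~\ref{thm:anti}.

For part~2 we punish only extreme signals, following \citet{mirrlees1999}. For $\delta$ close to one, choose $\bar y\ge1$ such that $\pi=\Pr(\xi_n>\bar y)$ satisfies $\pi\sqrt{\bar y}=1-\delta$. Then $\bar y\to\infty$ and $\pi=o(1-\delta)$. Prescribe $(t,g,d)=(1,1,0)$ until the first signal above $\bar y$, and the standoff thereafter. The standoff pays $1$, and conforming to it is optimal in every world. Revenue is $R=(1-\delta)/(1-\delta+\delta\pi)\to1$, and a citizen's payoff is $V=1+(\alpha-1)R$.

Fix a world $m\ge m_0$. Concealing $x$ once, before the standoff, gains at most $(1-\delta)x$ in that period. The density of $\xi_n$ at $\bar y$ is at least $\pi\bar y/\nu^2$, so the probability of the standoff rises by at least $mx(1-\delta)\sqrt{\bar y}/\nu^2$. The deviation is unprofitable once $\delta(V-1)m_0\sqrt{\bar y}\ge\nu^2$, which holds for $\delta$ close to one. Within a fixed world the citizen faces an ordinary discounted control problem, to which the one-shot deviation principle applies. Conforming is thus optimal in every world in the support of $\mu$, and it maximizes $U$.

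For perfection, answer any departure by the elite with full concealment, followed by the standoff whatever the signal. The elite then earns zero. A citizen who conceals $1-x$ in that period gains $(1-\delta)tx(\kappa\varphi(g)-1)$, which is nonpositive when $\kappa\alpha\le1$. \qed

\end{document}
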